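\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Bin}{Bin}

\begin{document}
\title{Reciprocity Reveals the Hubs: Statistical and Computational Thresholds for the Hub Model on Random Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The hub model attributes each observed group to one member, the hub, who recruits the others through a latent network. Existing consistency results find the hubs by clustering the groups, so each hub must be seen many times. This paper shows that reciprocity makes repetition unnecessary. We consider $T$ groups with uniformly chosen hubs on $n$ nodes. The dyads of the network are independent and identically distributed, with known density bounded away from one, known reciprocity bounded away from zero, and mean group size $d\to\infty$. Consistent recovery of the hubs requires the average node to attend a growing number of groups. Given this, the recoverable fraction jumps from zero to one at $T=2\log d/I$, where $I$ is the mutual information between attendances in the two directions of a tie. For a fixed tie distribution, order $\log n$ groups therefore suffice. If $d\le n^{1/2-\epsilon}$, a counting rule is consistent whenever any estimator is. For larger groups, polynomial time suffices at $T$ of order $d+(n/d)\log^4n$, while low-degree polynomials fail at $T=o(d)$ when the hubs are distinct or the ties are binary. If $d\ge\log^5n$, the network can be estimated consistently in polynomial time as soon as $T/n\to\infty$, which is necessary even with known hubs. If the two directions of each tie are made independent, no estimator improves on guessing when $T=o(n\log d)$.
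\end{abstract}

\section{INTRODUCTION}

Many social networks are never recorded directly. What is recorded is who appeared with whom: the signatories of a bill, the guests at a party, or the animals in a sighting. Such \textit{grouped data} have traditionally been summarized by co-occurrence counts \citep{WF}. The \textit{hub model} of \citet{ZW} gives them a generating mechanism. One node, the \textit{hub}, forms the group, and every other node joins with a probability given by its tie to the hub. If the hubs were recorded, the ties could be estimated by sample proportions. The central question is how much is lost because they are not.

\citet{ZBW} gave the first consistency theory for this problem, and \citet{He} added a penalized method for choosing the hub set. The theory treats the hub as a cluster label. With $n_L$ possible hubs among $n$ nodes, the label consistency theorem of \citet{ZBW} assumes that both $n$ and the number of groups $T$ are much larger than $n_L^2\log n_L$, and that each hub has its own set of loyal followers. It does not cover a population in which anyone may lead a group. More fundamentally, clustering has nothing to work with when few hubs appear twice.

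This paper uses a different source of information. If $i$ leads group $s$ and $j$ leads group $t$, then the presence of $j$ in $s$ and the presence of $i$ in $t$ are two readings of one relationship. When ties tend to be reciprocated, these readings are correlated. The $T$ unknown labels are thus subject to $\binom T2$ noisy checks, even if all the hubs are different. \citet{ZW} used reciprocity as a constraint that makes the parameters identifiable. We show that it also identifies the hubs of individual groups.

The paper has three aims. We pursue them for random networks with independent and identically distributed dyads, density $p$ bounded away from one, reciprocity bounded away from zero, and mean group size $d=np\to\infty$. The density and reciprocity are taken as known, and hubs are uniform unless stated otherwise.

The first aim is to determine when the hubs can be recovered at all. Label consistency requires $Tp\to\infty$. Under that condition it has an all-or-nothing threshold at $T=2\log d/I$, where $I$ is the mutual information between the two readings of a tie (Theorem~\ref{thm:sharp}). For a fixed tie distribution the threshold is of order $\log n$, although there are $n$ possible hubs.

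The second aim is to determine what can be done efficiently. For $d\le n^{1/2-\epsilon}$, a counting rule attains the statistical limit (Theorem~\ref{thm:count}). For larger groups, we recover every label in polynomial time from order $d+(n/d)\log^4n$ distinct hubs, whatever their frequencies (Theorem~\ref{thm:alg}). Polynomials of degree up to $\frac1{16}\log^2(d/T)$ fail when $T=o(d)$ and the hubs are distinct or the ties binary (Theorem~\ref{thm:low}). This is evidence that a computational gap opens at group size $\sqrt n$.

The third aim is to estimate the network. If $d\ge\log^5n$ and $T$ is polynomial in $n$ and at least a fixed positive multiple of $n$, then all hubs can be found in polynomial time. Not observing them then costs nothing (Corollary~\ref{cor}). If the ties keep their marginal law but lose their reciprocity, neither hubs nor ties can be estimated from $o(n\log d)$ groups (Theorem~\ref{thm:none}). Because our networks are random, these results do not contain those of \citet{ZBW}, which concern fixed networks.

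Several other lines of work are related. For a symmetric binary network, the data are unlabeled closed neighborhoods. Deciding whether a family of sets is the family of closed neighborhoods of a graph is the star system problem, which is NP-complete \citep{Lalonde}. Our problem is a noisy, partially observed, average-case relative of it. Technically, the closest subject is random graph matching. The form of our threshold parallels that of \citet{WXY}, and \citet{DL} match graphs of any constant correlation by guessing a few seeds and amplifying their signal. Their theorems concern two graphs of equal size and do not apply here. We match a single rectangular matrix with its own transpose, and every hub must belong to its group.

We borrow the strategy of guessing and amplifying from \citet{DL}, although our amplification step is different. Trading seeds for running time goes back to \citet{AKS}, the use of fresh data in each round to \citet{DGP}, and correction by linear assignment to \citet{LS}. The lower bound for polynomials combines the Jensen argument of \citet{SW} with a count similar to that of \citet{BJRZ} for planted random subgraphs. Dependent sums are handled by coloring, as in \citet{Janson}.

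Section~\ref{sec:rec} studies reciprocal networks and Section~\ref{sec:non} their non-reciprocal counterparts. Each starts from the model and then states the results. Section~\ref{sec:ex} evaluates the thresholds in examples, Section~\ref{sec:sum} discusses what remains open, and the Appendix contains the proofs.

\section{THE HUB MODEL WITH RECIPROCAL TIES}\label{sec:rec}

\subsection{Model setup}

Let $V=\{1,\dots,n\}$. The data form a $T\times n$ binary matrix $G$, with $G_{tj}=1$ if node $j$ belongs to group $t$. We write $G_t$ for the set of members of group $t$. The network is a matrix $A\in[0,1]^{n\times n}$ with $A_{ii}=1$, and the hub labels are $z^*=(z_1^*,\dots,z_T^*)\in V^T$. Given $A$ and $z^*$, the entries of $G$ are independent and
\[
\PP(G_{tj}=1\mid A,z^*)=A_{z_t^*j}.
\]
The labels are independent of $A$. We call the hubs \textit{uniform} if the labels are independent and uniform on $V$. This is the model of \citet{ZBW} with $n_L=n$ and equal hub probabilities.

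As in \citet{HL}, dyads are independent. Specifically, the pairs $(A_{ij},A_{ji})$, $i<j$, are independent copies of an exchangeable pair whose law may depend on $n$. Define
\[
p=\EE A_{12},\quad d=np,\quad \sigma^2=p(1-p),\quad r=\Cov(A_{12},A_{21})/\sigma^2,\quad q=p+r(1-p).
\]
The \textit{reciprocity} $r$ is the correlation between $j$ attending a group led by $i$ and $i$ attending a group led by $j$. The matrix $A$ need not be symmetric. Throughout this section we assume that, for a fixed $c_0>0$,
\begin{equation}\label{R}
p\le1-c_0,\qquad r\ge c_0,\qquad d\to\infty.
\end{equation}
Estimators may use $p$ and $r$. Limits are taken as $n\to\infty$, and w.h.p.\ means with probability tending to one. Positive constants $c,C$ may change from line to line and depend only on $c_0$ unless stated otherwise.

Suppose that the labels are distinct. We call $(t,z_t^*)$ a \textit{hub cell}, and for $s\ne t$ we call the cells $(s,z_t^*)$ and $(t,z_s^*)$ \textit{partners}. After $A$ is integrated out, $G$ has the following structure given $z^*$:
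\begin{enumerate}
\item[(i)] hub cells equal one;
\item[(ii)] each pair of partners has the law $\mu$ on $\{0,1\}^2$ with Bernoulli$(p)$ marginals and $\mu(1,1)=pq$;
\item[(iii)] every other cell is Bernoulli$(p)$, and these cells and the partner pairs are mutually independent.
\end{enumerate}
Let $\mu_0$ be the product of the marginals of $\mu$. Put $w=\log(\mu/\mu_0)$ and $I=\EE_\mu w$. The mutual information $I$ is at most the entropy of a Bernoulli$(p)$ variable, and at least $pq\log(q/p)-pq+p^2$. Since $q-p\ge c_0^2$, it follows that
\begin{equation}\label{Iorder}
c\,p\log(e/p)\le I\le p\log(e/p).
\end{equation}

\subsection{The threshold for label consistency}

For an estimator $\hat z$, let $T_e$ be the number of groups with $\hat z_t\ne z_t^*$. The estimator is \textit{consistent} if $T_e/T=o_p(1)$. Our first lemma allows repeated hubs to be removed unless the groups are very small.

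\begin{lemma}\label{lem:merge}
Let $z^*$ be fixed, $d\ge\log^2n$, and $T$ at most polynomial in $n$. W.h.p., for all $s\ne t$, we have $z_s^*=z_t^*$ if and only if $|G_s\cap G_t|\ge d(p+q)/2$.
\end{lemma}

By \textit{merging} we mean forming the classes given by this rule, keeping the first group of each class, and later giving its estimated label to the whole class.

Now let the labels be distinct. Call $z\in V^T$ \textit{feasible} if it is injective and $G_{tz_t}=1$ for all $t$. Let $\mathbb Q$ be the law under which all cells are independent Bernoulli$(p)$. The likelihood of an injective $z$ relative to $\mathbb Q$ is
\begin{equation}\label{lik}
p^{-T}\,1(z\text{ is feasible})\,e^{L(z)},\qquad L(z)=\sum_{s<t}w(G_{sz_t},G_{tz_s}).
\end{equation}
Write $L_U(z)$ for the sum over pairs inside a set $U$ of groups. The next lemma bounds the total likelihood of the labelings that are correct exactly on $U$.

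\begin{lemma}\label{lem:lik}
Suppose that the labels are distinct and $Tp\to\infty$. W.h.p., uniformly over $U\subseteq\{1,\dots,T\}$ with $u=|U|$,
\begin{align}
L_U(z^*)&=\tfrac12u^2I+o(T^2I),\label{true}\\
\log\sum_{\substack{z\text{ feasible}\\ \{t:\,z_t=z_t^*\}=U}}e^{L(z)}&\le\tfrac12u^2I+(T-u)\log d+o(T^2I).\label{false}
\end{align}
\end{lemma}

The leading terms in \eqref{false} are convex in $u$. They are therefore largest when no label is correct or when all are, and this produces a jump.

\begin{thm}\label{thm:sharp}
Assume \eqref{R}, let the hubs be uniform, and fix $\epsilon>0$.
\begin{enumerate}
\item[(i)] If $Tp\to\infty$ and $TI\ge(2+\epsilon)\log d$, then a consistent estimator exists.
\item[(ii)] If $Tp\to\infty$ and $TI\le(2-\epsilon)\log d$, then every estimator has $T_e/T\to1$ in probability.
\item[(iii)] If $Tp=O(1)$, then every estimator has $\liminf\EE\,T_e/T>0$.
\end{enumerate}
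\end{thm}

The quantity $Tp$ is essentially the expected number of groups that a node attends. When $d\le n^{1-\epsilon}$, \eqref{Iorder} shows that $Tp\to\infty$ implies the second condition in (i), so it is necessary and sufficient by itself. When the tie distribution is fixed, the threshold is $2\log n/I$. At that sample size, w.h.p.\ no hub has appeared twice.

\subsection{Efficient estimation of the labels}

For small groups no search is needed. Divide the groups into batches of sizes between $b_0$ and $2b_0$, where $b_0=\min\{T,\lceil p^{-1}\log d\rceil\}$. For $i\in G_t$, let $N(t,i)$ be the number of other groups in the batch of $t$ that contain both $i$ and another member of $G_t$. The \textit{counting rule} takes $\hat z_t$ to be a member that maximizes $N(t,i)$.

\begin{thm}\label{thm:count}
Assume \eqref{R} and let the hubs be uniform. If $d\le n^{1/2-\epsilon}$ for a fixed $\epsilon>0$ and $Tp\to\infty$, then the counting rule is consistent.
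\end{thm}

In larger groups, chance overlaps are common, and we use two further operations. Assume for their description that the labels are distinct, and put $X_{tj}=(G_{tj}-p)/\sigma$. A \textit{list} is a set $\Lambda$ of pairs $(s,j)$, each a guess that $j$ leads $s$. The pair is \textit{true} if $j=z_s^*$.

\medskip\noindent\textbf{Screening.} The input is a list $\Lambda\subseteq\cR\times\cC$, a set $\cR'$ of groups disjoint from $\cR$, a set $\cC'$ of nodes disjoint from $\cC$, and numbers $a,h\ge1$. Put
\[
\theta=\frac{4h}{ra},\qquad v^i_j=\sum_{s:(s,j)\in\Lambda}X_{si}\quad(i\in\cC',\ j\in\cC).
\]
Accept $(t,i)\in\cR'\times\cC'$ if
\begin{equation}\label{accept}
G_{ti}=1,\qquad\theta\|v^i\|_\infty\le\sigma,\qquad\theta^2\|v^i\|_2^2\le h,\qquad\theta\sum_jv_j^iX_{tj}\ge2h.
\end{equation}
Let $\kappa=\lceil\log n\rceil$. Output the accepted pairs of those groups that have at most $\kappa+100de^{-h}$ accepted pairs.

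\begin{lemma}\label{lem:screen}
Let the labels be distinct and $\cR,\cC,\cR',\cC'$ fixed. Suppose that $\cR'\times\cC'$ contains at least $4\kappa$ true pairs, and that $\Lambda$ is a function of the cells lying in neither the rows $\cR'$ nor the columns $\cC'$. Condition on a value of $\Lambda$ such that
\begin{enumerate}
\item[(i)] $\Lambda$ has at least $a$ true pairs, $|\Lambda|\le r^2a^2/(1600h)$, and $r^2\sigma^2a\ge800$;
\item[(ii)] for independent standardized Bernoulli$(p)$ variables $\xi_s$,
\[
\PP\Big(\max_j\Big|\sum_{s:(s,j)\in\Lambda}\xi_s\Big|>\sigma/\theta\Big)\le1/100.
\]
\end{enumerate}
Then, with probability at least $1-1/n$, the output contains at least half of the true pairs of $\cR'\times\cC'$.
\end{lemma}

A shorter input list permits a larger $h$, which makes the output list exponentially shorter. This gain outweighs the cost of using fresh rows and columns in every round.

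\medskip\noindent\textbf{Refinement.} A list is a \textit{matching} if it uses each group and each node at most once. An injective labeling is identified with the corresponding matching. Define the symmetric form
\[
B(\Lambda,\Lambda')=\sum_{(s,j)\in\Lambda}\ \sum_{(t,i)\in\Lambda'}X_{si}X_{tj}.
\]
A refinement step replaces $\Lambda$ by an injective labeling $z$ that maximizes $B(z,\Lambda)$. This is a linear assignment problem.

\begin{lemma}\label{lem:refine}
Let the labels be distinct and $Tp\ge\log^4n$. W.h.p., both of the following hold.
\begin{enumerate}
\item[(i)] From every matching with at least $T/(\log n)^{5/4}$ true pairs, $\lceil\log_2n\rceil+1$ refinement steps lead to $z^*$.
\item[(ii)] Among injective labelings, $z^*$ is the unique maximizer of $B(z,z)$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Algorithm 1.} Merge the groups, and let $T$ now denote the number that remain. For a large constant $C_1$, set
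\[
h_0=C_1+2\max\{0,\log(d/T)\},\qquad h_{\ell+1}=\min\{h_\ell^2,3\log n\},\qquad a_\ell=4^{-\ell-2}T.
\]
Let $\ell_*$ be the least index with $h_{\ell_*-1}=3\log n$. Run the following steps for every guess of the hubs of the first $K$ groups. The value of $K$, possibly zero, is specified in the proof of Theorem~\ref{thm:alg}.
\begin{enumerate}
\item Assign each other group to $\cR_\ell$, and each other node to $\cC_\ell$, independently with probability $2^{-\ell-1}$, $\ell\ge0$.
\item If $K=0$, let $\Lambda_0=\{(t,i)\in\cR_0\times\cC_0:G_{ti}=1\}$. Otherwise obtain $\Lambda_0$ by screening $\cR_0\times\cC_0$ with the $K$ guessed pairs, $a=K$ and $h=h_0$.
\item For $0\le\ell<\ell_*$, obtain $\Lambda_{\ell+1}$ by screening $\cR_{\ell+1}\times\cC_{\ell+1}$ with $\Lambda_\ell$, $a_\ell$ and $h_\ell$.
\item Order $\Lambda_{\ell_*}$ at random and keep each pair that comes first in both its row and its column. Apply $\lceil\log_2n\rceil+1$ refinement steps to this matching. Do this $n$ times independently.
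\end{enumerate}
Among all labelings produced, return one with the largest $B(z,z)$.

\begin{thm}\label{thm:alg}
Assume \eqref{R} and let $T$ be at most polynomial in $n$. Let $z^*$ be any fixed label vector with $M$ distinct values, where $Mp\ge\log^4n$. Algorithm~1 returns $z^*$ w.h.p.\ in each of the following cases.
\begin{enumerate}
\item[(i)] $M\ge C_2d$, where $C_2$ depends only on $c_0$. The running time is polynomial in $n$.
\item[(ii)] $p\ge p_0$ for a fixed $p_0>0$. The running time is $n^{O(1+\log(n/M))}$.
\end{enumerate}
\end{thm}

Because the labels are arbitrary, the theorem covers an unknown hub set, unequal hub probabilities, and hubs that depend on one another over time.

\subsection{A lower bound for low-degree estimators}

The failure of low-degree polynomials is a standard form of evidence for computational hardness \citep{SW}. Consider estimating $x=1(z_1^*=1)$. The trivial estimate zero has mean squared error $1/n$.

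\begin{thm}\label{thm:low}
Assume \eqref{R} and $T=o(d)$. Suppose either that $z^*$ is uniform over injective label vectors, or that the hubs are uniform and $A_{12}\in\{0,1\}$. For large $n$, every polynomial $f$ in the entries of $G$ of degree at most $\frac1{16}\log^2(d/T)$ satisfies
\[
\EE\{f(G)-x\}^2\ge(1-3d^{-1/2})/n.
\]
\end{thm}

Every pair $(p,r)$ arises from a binary network, by giving the dyads the law $\mu$. Within this framework, the order $d$ in Theorem~\ref{thm:alg}(i) therefore cannot be lowered. Theorem~\ref{thm:low} is not a lower bound against all polynomial-time algorithms.

\subsection{Estimation of the network}

For a labeling $z$, let $\hat A^z_{ij}$ be the proportion of groups labeled $i$ that contain $j$. Set $\hat A^z_{ij}=p$ if no group is labeled $i$. We use the risk
\[
R(\hat A)=\frac{\EE\sum_{i\ne j}(\hat A_{ij}-A_{ij})^2}{n(n-1)\Var(A_{12})},
\]
which equals one for the constant estimate $p$.

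\begin{cor}\label{cor}
Assume \eqref{R}, uniform hubs, $d\ge\log^5n$, and $T$ at most polynomial in $n$. For each fixed $\lambda>0$, there is a polynomial-time estimator with $\hat z=z^*$ w.h.p.\ whenever
\[
T\ge\min\big\{\lambda n,\ C\big(d+(n/d)\log^4n\big)\big\}.
\]
If $T/n\to\infty$, then $R(\hat A^{\hat z})\to0$. If $T=O(n)$, then the risk of every estimator stays bounded away from zero, even when the hubs are observed.
\end{cor}

\section{THE HUB MODEL WITHOUT RECIPROCITY}\label{sec:non}

\subsection{Model setup}

We keep uniform hubs but now let all off-diagonal entries of $A$ be independent and identically distributed with mean $p$. For a fixed $c_1>0$, assume
\begin{equation}\label{N}
\Var(A_{12})\ge c_1p,\qquad d=np\to\infty.
\end{equation}
Under \eqref{R} we have $\Var(A_{12})\ge r\sigma^2\ge c_0^2p$. Every model of Section~\ref{sec:rec} thus has a counterpart here with the same marginal law of ties. The two models give the same distribution to any collection of groups with a common hub.

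\subsection{Inconsistency of label and network estimation}

\begin{thm}\label{thm:none}
In the model of this section, assume \eqref{N} and $T=o(n\log d)$. Then every label estimator has $T_e/T\to1$ in probability, and every network estimator has $R(\hat A)\ge1-o(1)$. This remains true if the estimator is told which groups share a hub.
\end{thm}

Thus perfect clustering is not enough. A cluster still has many members who attend all of its groups, and without reciprocity any of them could be its hub.

\section{EXAMPLES}\label{sec:ex}

The values in this section follow from the theorems and are not simulated.

First let $A$ be symmetric with ties uniform on $(0,1)$. Then $p=1/2$, $r=1/3$ and $I=\frac23\log\frac43+\frac13\log\frac23\approx0.0566$. The threshold for label consistency is approximately $35.3\log n$ groups. If the two directions of each tie are drawn independently, at least order $n\log n$ groups are needed.

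Next let the off-diagonal part of $A$ be a fixed number $a\in(0,1]$ times the adjacency matrix of an Erd\H{o}s--R\'enyi graph with edge probability $p/a\to0$. Then $r\to a$, and \eqref{R} holds whenever $d\to\infty$. Table~\ref{tab} summarizes the regimes.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
Group size & Threshold & Polynomial time & Low degree fails\\
\hline
$d\le n^{1/2-\epsilon}$ & $T\gg n/d$ & $T\gg n/d$ & no gap\\
$n^{1/2+\epsilon}\le d\le n^{1-\epsilon}$ & $T\gg n/d$ & $T\ge Cd$ & $T=o(d)$\\
Fixed tie distribution & $T=2\log n/I$ & $T\ge\lambda n$, any $\lambda>0$ & $T=o(n)$\\
\hline
\end{tabular}
\caption{Label consistency under \eqref{R}. The last column assumes distinct hubs or binary ties.}\label{tab}
\end{table}

\section{SUMMARY AND DISCUSSION}\label{sec:sum}

For random networks satisfying \eqref{R}, we found the threshold for label consistency, gave efficient estimators, and proved a low-degree bound of matching order for large groups. When $d\ge\log^5n$, unobserved hubs do not increase the number of groups needed to estimate the network consistently. Without reciprocity they increase it by an unbounded factor.

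The main restriction is that the dyads are identically distributed. Degree heterogeneity and community structure create correlations that resemble reciprocity, and these would have to be removed before screening. We have not treated unknown $p$ and $r$, vanishing reciprocity, or the null component of \citet{ZBW}. It also remains to find the recoverable fraction of hubs when $Tp$ is bounded, and to remove the logarithmic factors near $d=\sqrt n$.

\section*{Appendix}

Write $(n)_k=n(n-1)\cdots(n-k+1)$. Recall that $|X_{tj}|\le1/\sigma$. When the labels are distinct, $X_{tj}$ has mean zero and variance one outside the hub cells, and partners have covariance $r$.

\begin{proof}[Proof of Lemma \ref{lem:merge}]
If $z_s^*\ne z_t^*$, the overlap is at most $2$ plus a $\Bin(n-2,p^2)$ variable. If $z_s^*=z_t^*$, it is at least a $\Bin(n-1,\EE A_{12}^2)$ variable, and $\EE A_{12}^2\ge\EE A_{12}A_{21}=pq$. Since $q-p\ge c_0^2$, Bernstein's inequality bounds each error probability by $e^{-cd}$. A union bound over pairs completes the proof.
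\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lik}]
Put $\omega=\log(e/p)$. The function $w$ equals $\log(q/p)$ with $\mu$-probability $pq$, equals $\log(1-r)$ with probability $2\sigma^2(1-r)$, and otherwise equals $\log\{1+rp/(1-p)\}$. Hence $w\le C\omega$, and $W=w/\omega$ satisfies $\EE_\mu W^2e^{|W|/2}\le Cp$. It follows that
\[
\log\EE_\mu e^{\gamma(W-\EE_\mu W)}\le C\gamma^2p,\qquad|\gamma|\le1/2.
\]
The terms of $L_U(z^*)$ are independent. Chernoff's bound with $\gamma=\pm(Tp)^{-1/2}$ gives
\[
\PP\Big(\big|L_U(z^*)-\tbinom u2I\big|>C\omega T\sqrt{Tp}\Big)\le2e^{-T}.
\]
A union bound over the $2^T$ sets $U$, together with \eqref{Iorder}, proves \eqref{true}.

For \eqref{false}, define the \textit{pattern} of an injective $z$ by recording, for each $t$, either the index $s$ with $z_t=z_s^*$ or the fact that $z_t$ is not a true hub. There are at most $(T+1)^T$ patterns. Fix one. Let $U$ be its set of correct labels and $F$ the set of groups whose label is not a true hub. Write
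\[
L(z)=L_U(z^*)+L'+L''(z),
\]
where $L''$ collects the pairs that meet $F$ and $L'$ collects the remaining pairs not inside $U$. The term $L'$ depends on $z$ only through its pattern. Let $y=2T\log(T+1)$.

At most $T$ terms of $L'$ involve a hub cell, and these contribute at most $CT\omega$. In each other term the two cells are not partners, because $(s,z_t)$ and $(t,z_s)$ are partners only if $s,t\in U$. Different terms use disjoint cells, and a cell has at most one partner. Each term therefore contains partners of cells from at most two other terms. We can divide the terms into three classes, within each of which all cells are independent. As $\EE_{\mu_0}e^w=1$, the sum over a class exceeds $y$ with probability at most $e^{-y}$.

Now condition on the columns of the true hubs. For a given $z$, each term of $L''(z)$ contains a cell outside these columns, and so does each constraint $G_{tz_t}=1$ with $t\in F$. All these cells are distinct and independent. The mean of $e^w$ over either one of its arguments is one, so
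\[
\EE\Big[e^{L''(z)}\prod_{t\in F}G_{tz_t}\ \Big|\ \text{hub columns}\Big]=p^{|F|}.
\]
At most $n^{|F|}$ labelings have the given pattern. By Markov's inequality, the sum of $e^{L''(z)}$ over the feasible ones exceeds $d^{|F|}e^y$ with probability at most $e^{-y}$.

Since $4(T+1)^Te^{-y}\to0$, these bounds hold w.h.p.\ for all patterns. Summing over patterns and using $|F|\le T-u$, we bound the left side of \eqref{false} by
\[
L_U(z^*)+(T-u)\log d+5y+CT\omega.
\]
Finally, $\log T=\log(Tp)+\log(1/p)=o(Tp\omega)$. Thus $y+T\omega=o(T^2I)$ by \eqref{Iorder}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
(i) If $d\le n^{1/4}$, apply Theorem~\ref{thm:count}, whose proof below is independent of this one. Suppose $d>n^{1/4}$. We may assume $T\le2n$, since larger samples can be divided into batches of sizes between $n$ and $2n$, each satisfying the hypotheses. The number $M$ of distinct hubs is w.h.p.\ at least $(1-o(1))\min\{T,n/\log n\}$. Hence $Mp\to\infty$ and $MI\ge(2+\epsilon/2)\log d$.

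Merge the groups and maximize \eqref{lik}, breaking ties uniformly. By Lemma~\ref{lem:merge} we may analyze the correctly merged data. Fix $\delta>0$. For $u\le(1-\delta)M$,
\[
\tfrac12M^2I-\tfrac12u^2I-(M-u)\log d\ge(M-u)\big(\tfrac12MI-\log d\big)\ge c_\epsilon\delta M^2I
\]
for some $c_\epsilon>0$. By Lemma~\ref{lem:lik}, w.h.p.\ no labeling with so few correct labels is as likely as the truth. By symmetry all retained groups have the same error probability, which must then be $o(1)$. Therefore $\EE\,T_e/T\to0$.

(ii) The hypotheses and \eqref{Iorder} give $\log(e/p)=o(\log d)$, so $T=n^{o(1)}$. The hubs are thus distinct w.h.p., and we may take $z^*$ uniform over injective vectors. The posterior probability of a feasible $z$ is $e^{L(z)}/Z$, where
\[
Z=(n)_T\,p^T\,\PP(G)/\mathbb Q(G).
\]
We have $(n)_T\ge(n/e)^T$, and the event $\PP(G)\le e^{-T}\mathbb Q(G)$ has $\PP$-probability at most $e^{-T}$. Hence $\log Z\ge T\log d-2T$ w.h.p. By \eqref{false}, the posterior mass of the labelings with at least $\delta T$ correct labels is w.h.p.\ at most
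\[
\max_{u\ge\delta T}\exp\big\{u(\tfrac12uI-\log d)+o(T\log d)\big\}\le\exp\big\{-\tfrac12\epsilon\delta T\log d+o(T\log d)\big\}\to0.
\]
Let $\pi_t(i)=\PP(z_t^*=i\mid G)$. The expected number of correct labels in a posterior draw is $\EE\sum_{t,i}\pi_t(i)^2$, which is therefore $o(T)$. For any estimator, the Cauchy--Schwarz inequality gives $\EE\sum_t\pi_t(\hat z_t)=o(T)$.

(iii) Let $J_t$ be the set of nodes that belong to group $t$ and to no other group. These nodes have identical columns, so they have equal posterior probabilities of being $z_t^*$. Every estimator thus errs on $t$ with probability at least $\frac12\PP(z_t^*\in J_t,\ |J_t|\ge2)$.

Here $T=o(n)$, so w.h.p.\ $z_t^*$ leads no other group. Condition on such labels. By Jensen's inequality, $\EE(1-A_{12})^m\ge(1-p)^m$ for every $m\ge1$. Hence $z_t^*\in J_t$ with probability at least $(1-p)^T$, which is bounded away from zero. Each of the at least $n-T$ nodes that lead no group lies in $J_t$ with probability at least $p(1-p)^T$, independently. As $d\to\infty$, w.h.p.\ one of them does.
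\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:count}]
Fix a group $t$ in a batch of size $b$, and put $\Delta=bp$. Then $\Delta\to\infty$, $\Delta=O(\log d)$ and $b=o(n)$. All groups below belong to this batch. W.h.p., $|G_t|\le2d$ and $z_t^*$ leads no other group. Given the labels and $G_t$, a group whose hub is outside $G_t$ contains the members of $G_t$ independently, each with probability at most $p$. Union bounds now exclude three events:
\begin{enumerate}
\item[(a)] a member of $G_t\setminus\{z_t^*\}$ leads two groups, which has probability at most $b^2p/n=\Delta^2/d$;
\item[(b)] a group $s$ led by such a member contains a member of $G_t$ other than $z_s^*$ and $z_t^*$, which has probability at most $bp\cdot np^2=\Delta d^2/n$;
\item[(c)] a group whose hub is repeated and outside $G_t$ contains two members of $G_t$, which has probability at most $(b^2/n)(2dp)^2=4\Delta^2d^2/n$.
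\end{enumerate}
All three bounds tend to zero.

Let $i\in G_t\setminus\{z_t^*\}$. Outside these events, groups with a hub in $G_t$ contribute at most one to $N(t,i)$. All other contributions come from groups with unrepeated hubs outside $G_t$. Given the labels and $G_t$, these groups contribute independently, each with probability at most $2dp^2$. With $k=\lceil1/\epsilon\rceil$, the probability of $k$ such contributions is at most $(2\Delta d^2/n)^k\le1/n$ for large $n$. Hence w.h.p.\ $N(t,i)\le k$ for every such $i$.

W.h.p.\ there are $(1-o(1))b$ other distinct hubs. Choose one group $s$ for each. The events $\{z_s^*\in G_t,\ z_t^*\in G_s\}$ are independent with probability $pq$, and each contributes to $N(t,z_t^*)$. Thus $N(t,z_t^*)\to\infty$ in probability, and $\PP(\hat z_t\ne z_t^*)\to0$ uniformly in $t$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:screen}]
Let $S=\{t\in\cR':z_t^*\in\cC'\}$, and call $t\in S$ \textit{lost} if its true pair is not in the output. Fix $\cK\subseteq S$ with $|\cK|=\kappa$. Condition on all cells lying in neither the rows $\cK$ nor the columns $z^*(\cK)$. This determines $\Lambda$ and all $v^i$ with $i\notin z^*(\cK)$.

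The \textit{cross} of $t\in\cK$ consists of the cells $(t,j)$ with $j\notin z^*(\cK)$ and the cells $(s,z_t^*)$ with $s\notin\cK$. A cross contains the partners of all its cells. The crosses are therefore independent of one another and of the conditioning.

Let $E_t$ be the event that $(t,z_t^*)$ is not accepted, or that more than $100de^{-h}$ pairs $(t,i)$ with $i\notin z^*(\cK)$ are accepted. This event depends only on the cross of $t$, and it holds if $t$ is lost. We show that its conditional probability is at most $4/100$.

Take $i\in\cC'\setminus z^*(\cK)$ satisfying the two norm conditions in \eqref{accept}. The non-hub cells of row $t$ are independent, and $e^y\le1+y+y^2$ for $|y|\le1$. Hence
\[
\EE\exp\Big(\theta\sum_jv_j^iX_{tj}\Big)\le\exp(\theta^2\|v^i\|_2^2)\le e^h.
\]
Since $i\notin\cC$, the pair $(t,i)$ is accepted with probability at most $pe^{-h}$. By Markov's inequality, more than $100de^{-h}$ such pairs are accepted with probability at most $1/100$.

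Now take $i=z_t^*$. The first condition in \eqref{accept} holds. The second fails with probability at most $1/100$, by (ii). So does the third, because $\EE\|v^i\|_2^2=|\Lambda|$ and $h/\theta^2\ge100|\Lambda|$. For the fourth, let $a'\ge a$ be the number of true pairs in $\Lambda$ and put
\[
Y=\sum_{(s,j)\in\Lambda}X_{si}X_{tj}.
\]
Terms from true pairs are independent, with mean $r$ and variance at most $\sigma^{-2}$. Every other term has mean zero and variance one. It is uncorrelated with all other terms, except possibly the one formed from the partners of its two cells. Thus $\EE Y=ra'$ and $\Var Y\le a'\sigma^{-2}+2|\Lambda|$. As $2h/\theta=ra/2$, Chebyshev's inequality bounds the probability of failure by
\[
\frac4{r^2\sigma^2a}+\frac{8|\Lambda|}{r^2a^2}\le\frac1{100}.
\]

It follows that all groups in $\cK$ are lost with probability at most $25^{-\kappa}$. Counting the $\kappa$-subsets of lost groups, we find that at least half of $S$ is lost with probability at most
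\[
25^{-\kappa}\binom{|S|}\kappa\Big/\binom{\lceil|S|/2\rceil}\kappa\le(4/25)^\kappa\le1/n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:refine}]
Let $a(\Lambda)$ be the number of true pairs in $\Lambda$. Put $\delta=C\sqrt{\log n/(Tp)}$ with $C$ large, so that $\delta=O((\log n)^{-3/2})$. We claim that w.h.p.
\begin{equation}\label{disc}
|B(\Lambda,\Lambda')-r\,a(\Lambda)a(\Lambda')|\le\delta T|\Lambda|
\end{equation}
for all matchings $\Lambda,\Lambda'$ such that $|\Lambda'|\le|\Lambda|$ or $\Lambda'=z^*$.

Fix such matchings with $|\Lambda|=k\ge1$. At most $3k$ terms of $B$ have $s=t$ or involve a hub cell. Their effect on the left side of \eqref{disc} is at most $4k/\sigma^2\le\delta Tk/2$. Each remaining term has mean $r$ if both its pairs are true and mean zero otherwise. Its absolute value and variance are at most $\sigma^{-2}$.

A cell occurs in at most two terms, so a partner pair occurs in at most four. The remaining terms can therefore be divided into seven classes of independent terms. There are at most $Tk$ terms in all. By Bernstein's inequality, \eqref{disc} fails with probability at most $14\exp(-c\delta^2Tpk)$. There are at most $n^{5k}$ choices of the two matchings, and summing over $k$ proves the claim.

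(i) Suppose $z$ maximizes $B(z,\Lambda)$. Comparing $z$ with $z^*$ in \eqref{disc} shows that $z$ has at most $2\delta T^2/\{r\,a(\Lambda)\}=o(T)$ errors.

Next let $z$ have $k\le T/4$ errors, and let its refinement $z'$ have $k'$ errors. As signed lists, write $z=z^*+F-H$ and $z'=z^*+F'-H'$. Here $F,F'$ contain the false pairs and $H,H'$ the omitted true pairs. By bilinearity and \eqref{disc},
\[
0\le B(F'-H',\,z^*+F-H)\le-rk'T+2\delta Tk'+rkk'+4\delta T(k+k').
\]
Hence $(3r/4-6\delta)k'\le4\delta k$, so $k'\le k/2$ for large $n$. This proves (i).

(ii) For any injective $z$ with $k\ge1$ errors,
\begin{align*}
B(z,z)-B(z^*,z^*)&=2B(F-H,z^*)+B(F-H,F-H)\\
&\le-2rkT+rk^2+8\delta Tk<0.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
Since $d\ge Mp\ge\log^4n$, merging is correct w.h.p. We may thus assume that the labels are distinct and $T=M$. Take $K=0$ in case (i). In case (ii), take $K=\lceil C_3h_0\rceil$, with $C_3$ large in terms of $c_0$ and $p_0$. There are at most $n^K$ guesses, each needing polynomial time, which gives the stated running times. By Lemma~\ref{lem:refine}(ii), it suffices to show that the correct guess produces $z^*$.

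We have $2^{\ell_*}=O(\log\log n)$ and $\max\{2^\ell,h_0\}\le h_\ell\le3\log n$ for $\ell\le\ell_*$. In particular, $a_\ell\ge cT/(\log\log n)^2$. The number of true pairs in $\cR_\ell\times\cC_\ell$ is $\Bin(T-K,4^{-\ell-1})$, and w.h.p.\ it is at least $2a_\ell$ for all $\ell\le\ell_*$. Condition on such a partition. W.h.p.\ every column of $G$ contains at most $2Tp$ ones. Every $\Lambda_\ell$ consists of cells equal to one, so on this event it uses each node at most $2Tp$ times.

We prove by induction that
\begin{equation}\label{inv}
a(\Lambda_\ell)\ge a_\ell,\qquad|\Lambda_\ell|\le N_\ell:=\frac{r^2a_\ell^2}{1600h_\ell}.
\end{equation}
First note that, for $\ell<\ell_*$,
\begin{equation}\label{size}
T(\kappa+100de^{-h_\ell})\le N_{\ell+1}.
\end{equation}
Indeed, $N_{\ell+1}\ge cT^216^{-\ell}/h_{\ell+1}$, and $T\kappa$ is negligible compared with this because $T\ge\log^4n$. For the other term,
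\[
(d/T)\,16^\ell h_{\ell+1}e^{-h_\ell}\le h_\ell^6e^{-h_\ell/2},
\]
which is as small as we wish once $C_1$ is large.

In case (i), we may take $C_2\ge1$, so $h_0=C_1$. The list $\Lambda_0$ contains all true pairs of its block, and $|\Lambda_0|\le2Td\le N_0$ if $C_2$ is large. In case (ii), $\sigma^2\ge p_0c_0$. The $K$ correct seeds then satisfy condition (i) of Lemma~\ref{lem:screen}. They also satisfy condition (ii), because each sum there has one term and $1/\sigma\le\sigma rK/(4h_0)$. The lemma and \eqref{size}, with $N_1\le N_0$, give \eqref{inv} for $\ell=0$.

Suppose \eqref{inv} holds at $\ell<\ell_*$. The list $\Lambda_\ell$ depends only on cells whose row and column are both seeds or in classes at most $\ell$. Condition (i) of Lemma~\ref{lem:screen} follows from \eqref{inv} and $Tp\ge\log^4n$. If $\Lambda_\ell$ uses each node at most $2Tp$ times, Bernstein's inequality shows that the maximum in condition (ii) is, with probability at least $0.99$, at most
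\[
C\big(\sqrt{Tp\log n}+\sigma^{-1}\log n\big)=o\Big(\frac{\sigma T}{\log n\,(\log\log n)^2}\Big)=o(\sigma/\theta).
\]
The lemma and \eqref{size} now give \eqref{inv} at $\ell+1$. The total failure probability over all rounds is at most $(\ell_*+1)/n+o(1)$.

The last screening uses $h=3\log n$, so $|\Lambda_{\ell_*}|\le T(\kappa+1)$. In Step~4, a true pair is kept with probability at least $1/m$, where $m$ is the number of pairs in its row plus the number in its column. The values of $m$ for true pairs sum to at most $2|\Lambda_{\ell_*}|$. By the Cauchy--Schwarz inequality, the expected number of true pairs kept is at least
\[
\frac{a_{\ell_*}^2}{2T(\kappa+1)}\ge\eta T,\qquad\eta=\frac c{\log n\,(\log\log n)^4}.
\]
This number never exceeds $T$, so it is at least $\eta T/2$ with probability at least $\eta/2$. W.h.p.\ this happens in one of the $n$ trials. Lemma~\ref{lem:refine}(i) holds for all matchings simultaneously, so that trial ends at $z^*$.
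\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
First let $z^*$ be uniform over injective vectors. Put
\[
D=\big\lfloor\tfrac1{16}\log^2(d/T)\big\rfloor,\qquad\zeta=Te^{2\sqrt D}/d.
\]
As $D\le e^{\sqrt D}$, we have $D\zeta\le(T/d)^{1/4}\to0$. For a set $\alpha$ of cells, let $\chi_\alpha=\prod_{(t,j)\in\alpha}X_{tj}$. These functions are orthonormal under $\mathbb Q$. Write $f=\sum_\alpha f_\alpha\chi_\alpha$ and $\|f\|^2=\sum_\alpha f_\alpha^2$. All sets of cells below have size at most $D$.

\textit{Step 1: moments.} Let $m_z(\gamma)=\EE[\chi_\gamma\mid z^*=z]$, and let $m(\gamma)$ be its average over $z$. The value $m_z(\gamma)$ vanishes unless $\gamma$ is a union of hub cells and partner pairs. In that case, if $\gamma$ has row set $U$ with $|U|=k$, its column set is $z(U)$ and $0\le m_z(\gamma)\le p^{-k/2}$.

A $k\times k$ array has at most $e^{2k\sqrt D}$ subsets of size at most $D$. This follows from the bound $2^{k^2}$ if $k^2\le D$, and from the bound $(ek^2/D)^D$ otherwise. Therefore, over sets $\gamma$ with $k$ rows,
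\[
\max_\gamma m(\gamma)\le\frac{k!\,p^{-k/2}}{(n)_k},\qquad\sum_\gamma m(\gamma)\le\binom Tke^{2k\sqrt D}p^{-k/2}.
\]
Multiplying these bounds gives
\begin{equation}\label{mom}
\sum_{\gamma\text{ with }k\text{ rows}}m(\gamma)^2\le\zeta^k.
\end{equation}

Let $m_1(\gamma)=\EE[\chi_\gamma\mid z_1^*=1]$. The same argument gives \eqref{mom} for $m_1$ and the sets that avoid row~1. For sets that use row~1, one row and its column are prescribed. The factors $k!/(n)_k$ and $\binom Tk$ become $(k-1)!/(n-1)_{k-1}$ and $\binom{T-1}{k-1}$, and the bound becomes $\zeta^{k-1}e^{2\sqrt D}/p$. Summing over $k$ and applying the Cauchy--Schwarz inequality, we get
\begin{equation}\label{num}
(\EE fx)^2=\frac1{n^2}\Big(\sum_\alpha f_\alpha m_1(\alpha)\Big)^2\le(2+o(1))\frac{e^{2\sqrt D}}{nd}\|f\|^2.
\end{equation}

\textit{Step 2: the norm of $f$.} Generate the non-hub columns of $G$ by copying them from a matrix $Y\sim\mathbb Q$ that is independent of $z^*$ and of the hub columns. Then $\EE[f(G)\mid Y]=\sum_\beta(\Gamma f)_\beta\chi_\beta(Y)$, where
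\[
\Gamma_{\beta\alpha}=\EE\big[1(\beta\text{ is the part of }\alpha\text{ outside the hub columns})\,m_{z^*}(\alpha\setminus\beta)\big].
\]
By Jensen's inequality, $\EE f^2\ge\|\Gamma f\|^2$.

The diagonal entries of $\Gamma$ lie between $1-DT/n$ and $1$. An off-diagonal entry can be nonzero only if $\beta\subset\alpha$ and $\gamma=\alpha\setminus\beta$ is the restriction of $\alpha$ to some $k\ge1$ of its columns. It then lies between $0$ and $m(\gamma)$, and $\gamma$ also has $k$ rows. Let $\Gamma_k$ collect these entries for a given $k$. Each $\alpha$ has at most $D^k$ such restrictions. The Cauchy--Schwarz inequality and \eqref{mom} give $\|\Gamma_kf\|^2\le\zeta^kD^k\|f\|^2$. Consequently,
\[
\|\Gamma f\|\ge\Big(1-\frac{DT}n-\sum_{k\ge1}(D\zeta)^{k/2}\Big)\|f\|=(1-o(1))\|f\|.
\]

Combine this with \eqref{num} and $e^{2\sqrt D}\le\sqrt d$. For $f\ne0$ and large $n$,
\[
\EE(f-x)^2\ge\frac1n-\frac{(\EE fx)^2}{\EE f^2}\ge\frac{1-3d^{-1/2}}n.
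\]

For uniform hubs and binary ties, condition on the partition of the groups by hub. Groups in one class are identical, so $f$ becomes a polynomial of degree at most $D$ in at most $T$ groups with distinct uniform hubs. The bounds above hold uniformly for these smaller samples. Averaging over the partition completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
We may assume $\lambda\le1$. W.h.p.\ the number of distinct hubs satisfies $M\ge\min\{T,n\}/4$. If $T\ge\lambda n$, then $Mp\ge\log^4n$ for large $n$. Apply Theorem~\ref{thm:alg}(i) when $p\le\lambda/(4C_2)$, and Theorem~\ref{thm:alg}(ii) otherwise. If $C(d+(n/d)\log^4n)\le T<\lambda n$, apply part (i).

Suppose node $i$ leads $t_i$ groups. The conditional mean squared error of $\hat A^{z^*}_{ij}$ is at most $2p/(1+t_i)$. Since $\EE(1+t_i)^{-1}\le n/T$ and $\Var(A_{12})\ge c_0^2p$, we have $R(\hat A^{z^*})\le Cn/T$.

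For any $z$, the sum of squares of a row of $\hat A^z$ is at most $d+\max_t|G_t|$. The normalized loss of $\hat A^{\hat z}$ thus has a bounded second moment, because $d\ge\log^5n$ and $T$ is polynomial in $n$. The event $\hat z\ne z^*$ therefore adds $o(1)$ to the risk.

Finally, if $T=O(n)$, the probability that neither $i$ nor $j$ leads a group is bounded away from zero. On that event the data are independent of $A_{ij}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:none}]
Reveal the partition of the groups into classes $k=1,\dots,M$ with a common hub. Let class $k$ have size $m_k$ and hub $y_k$, and let $J_k$ be the set of nodes that attend all its groups. Given $y$, the attendance vectors of the nodes $j\ne y_k$ in class $k$ are independent and identically distributed, and different classes are independent. As a function of $y$, the likelihood is therefore proportional to $\prod_k1(y_k\in J_k)$.

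Given the data and all other hubs, $y_k$ is thus uniform on $J_k'=J_k\setminus\{y_l:l\ne k\}$. Given the labels, $|J_k'|-1$ is $\Bin(n-M,\EE A_{12}^{m_k})$. Jensen's inequality under the size-biased law of $A_{12}$ gives
\[
\EE A_{12}^m\ge p\,(\EE A_{12}^2/p)^{m-1}\ge p\,c_1^{m-1}.
\]
The count $n-M$ has mean $n(1-1/n)^T=nd^{-o(1)}$, and its variance is at most its mean. The class of a given group has size $o_p(\log d)$, and so does the class led by a given node, if there is one. For either class, the binomial mean above is $d^{1-o_p(1)}$, so $|J_k'|\to\infty$ in probability. A given group is therefore labeled correctly with probability $o(1)$, and $\EE\sum_k1/|J_k'|=o(n)$.

Let $\Pi_{ki}$ be the posterior probability that $y_k=i$. The row and column sums of $\Pi$ are at most one, so $\|\Pi\|_{\rm op}\le1$. Moreover,
\[
\EE\|\Pi\|_F^2\le\EE\sum_k\max_i\Pi_{ki}\le\EE\sum_k1/|J_k'|=o(n).
\]
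Let $H_{kj}+p$ be the posterior mean of a single tie given the attendance vector of $j$ in class $k$, computed as though $j$ were not the hub. For $i\ne j$, the posterior mean of $A_{ij}-p$ is $(\Pi^\top H)_{ij}$.

Given the labels, the entries of $H$ are independent and bounded by one in absolute value. Except for $H_{ky_k}$, they have mean zero and variance at most $p$. A diagonal entry of $HH^\top$ thus has second moment $O(d^2)$, and an off-diagonal entry has second moment at most $np^2+2p$. Hence $\EE\|HH^\top\|_F^2=O(nd^2)$, and
\[
\EE\|\Pi^\top H\|_F^2=\EE\langle\Pi\Pi^\top,HH^\top\rangle\le\EE\,\|\Pi\|_F\|HH^\top\|_F=o(nd).
\]
The Bayes squared error is at least $n(n-1)\Var(A_{12})-\EE\|\Pi^\top H\|_F^2$. The first term is at least $c_1(n-1)d$, so $R(\hat A)\ge1-o(1)$.
\end{proof}

\end{document}
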